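# On the stability of gradient temporal difference control under on-line exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Greedy-GQ, the control version of temporal difference learning with gradient correction, is stable if it acts ε-greedily on its own current estimates. Let $p$ be the probability of the greedy action and $\gamma$ the discount factor. The unprojected iterates are almost surely bounded for every finite communicating Markov decision process and every linear function approximator if and only if $p\ge\gamma^2$. For each $p<\gamma^2$ we construct a problem with two features on which they diverge with probability one from every initial condition. They grow like the square root of the accumulated step-size, and we prove that no problem makes them grow faster. We also show that stability holds at every exploration rate for features outside a closed null set.

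## 1 Introduction

We study the problem of learning the action values of a greedy policy, with linear function approximation, from one trajectory of an exploratory policy. This is the off-policy control problem, on which Q-learning may diverge [1]. Gradient temporal difference methods such as TDC [17] were designed to remove such divergence at linear cost per step. Greedy-GQ [12] is their extension to control.

Karmakar, Maity and Bhatnagar [7] proved that TDC converges along a single trajectory, provided that its iterates stay bounded. They proposed a similarly realistic treatment of Greedy-GQ as the next step. The analyses of Greedy-GQ that we know of, including [12, 19, 20], take the behaviour policy to be fixed in advance, a limitation already pointed out in [12]. The general theory of two time-scale stochastic approximation assumes either that

1. the noise is a martingale difference sequence [9] or a Markov chain unaffected by the iterates, as in the recent stability theorem of Mahadevan, Chen, Liu and Zhang [13], or that
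2. the iterates are bounded and control the noise continuously [6].

Neither case covers an agent that uses what it learns. Its behaviour is typically ε-greedy, and hence a discontinuous function of iterates whose boundedness is in question.

We settle the stability question for this agent. The guarantee holds for all problems exactly when the greedy action has probability at least $\gamma^2$. With $m$ actions, this means
$$\varepsilon\le(1-\gamma^2)\frac{m}{m-1}.$$
For $\gamma=0.99$, every $\varepsilon\in[0.04,1)$ violates this condition. In our counterexample the agent switches between two behaviour policies, each of which gives bounded iterates if it is frozen. The gradient correction steers the switching towards a singular mixture of the two.

For ordinary linear Q-learning, Meyn [16] proved boundedness under a smooth approximation of ε-greedy exploration with small ε; see also [5, 11]. The idea that nearly greedy behaviour makes the mean update point inwards comes from that work, and the factor $\gamma^2$ appears in a sufficient condition of Melo, Meyn and Ribeiro [15]. Sliding motions and failures of convergence for ε-greedy Q-learning are studied in [4, 14]. These works treat single time-scale methods without gradient correction.

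Our proofs also draw on the saddle-point structure of gradient TD [10] and the rescaling idea of [3]. The counterexample builds on the $\theta\to2\theta$ example [18] and on Kolter's observation that off-policy fixed points blow up near singular sampling distributions [8].

Section 2 describes the algorithm. Section 3 states the main theorem and proves its positive parts. Section 4 gives the counterexample, and Section 5 concludes.

## 2 Background and description of Greedy-GQ with ε-greedy behaviour

Consider a Markov decision process (MDP) with finite state space $S$, actions $\{1,\dots,m\}$ where $m\ge2$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Action values are approximated by $Q_\theta(s,a)=\theta^T\phi(s,a)$ with $\theta\in\mathbb R^d$. Along the trajectory $(X_n,A_n,R_n,X_{n+1})$ we write

- (i) $\phi_n=\phi(X_n,A_n)$;
- (ii) $\phi_n'=\phi(X_{n+1},a')$, where $a'$ is any maximizer of $Q_{\theta_n}(X_{n+1},\cdot)$;
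- (iii) $\psi_n=\phi_n-\gamma\phi'_n$ and $\delta_n=R_n-\psi_n^T\theta_n$;
- (iv) $u_n=\phi_n^Tw_n$.

The Greedy-GQ iterations are
$$\theta_{n+1}=\theta_n+a_n[\delta_n\phi_n-\gamma u_n\phi'_n],\tag{1}$$
$$w_{n+1}=w_n+b_n(\delta_n-u_n)\phi_n.\tag{2}$$

Let $A_n^*$ be a maximizer of $Q_{\theta_n}(X_n,\cdot)$, with ties broken by any non-anticipating rule. Let $\mathcal F_n$ contain the history up to and including $X_n,\theta_n,w_n,A_n^*$, but not $A_n$. For $\varepsilon\in(0,1)$ put
$$q=\varepsilon/m,\qquad p=1-\varepsilon+q=1-(m-1)q.$$
The behaviour is *ε-greedy* if, given $\mathcal F_n$, the action $A_n^*$ has probability $p$ and each other action has probability $q$. Finally, put
$$\eta_n=a_n/b_n,\qquad T_n=\sum_{i\le n}a_i .$$

## 3 Almost sure stability of Greedy-GQ

### 3.1 Assumptions and main result

Our assumptions are as follows.

**(A1)** The state chain under the uniform policy is irreducible, and the rewards are bounded by a constant.

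**(A2)** The vectors $\phi(s,a)$ span $\mathbb R^d$.

**(A3)** The step-sizes are positive and deterministic, with $\sum a_n=\infty$, $\sum b_n^2<\infty$ and $\eta_n\to0$. Both $b_n$ and $\eta_n$ are non-increasing.

**(A4)** The behaviour is ε-greedy.

Assumption (A3) is the step-size condition of [7], with the ratio also required to be monotone.

**Theorem 3.1.** *Fix $\gamma,\varepsilon\in(0,1)$ and $m\ge2$. Under (A1)–(A4), the following hold for every initial condition.*

*(i) Almost surely, $\|\theta_n\|+\|w_n\|=O(\sqrt{T_n})$.*

*(ii) If $p\ge\gamma^2$, then $\sup_n(\|\theta_n\|+\|w_n\|)<\infty$ almost surely.*

*(iii) For any value of $p$, the conclusion of (ii) holds for all feature matrices outside a closed Lebesgue-null subset of $\mathbb R^{m|S|\times d}$. This subset does not depend on the rewards or the step-sizes.*

*(iv) If $p<\gamma^2$, there is an MDP with deterministic transitions and rewards and with $d=2$, satisfying (A1) and (A2), such that for all step-sizes satisfying (A3),*
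$$\liminf_{n\to\infty}\frac{\|\theta_n\|}{\sqrt{T_n}}>0\quad\text{almost surely.}$$

### 3.2 Two time-scale estimates with controlled noise

Below, $C$ denotes a deterministic constant that may change from line to line. The first lemma is an energy inequality in which no stationary distribution appears. Define
$$V_n=1+\|\theta_n-\eta_nw_n\|^2+\eta_n\|w_n\|^2 .$$

**Lemma 3.2.** *Almost surely there is a sequence $U_n$ with $U_n/V_n\to1$ such that, for all large $n$,*
$$U_{n+1}\le U_n+a_n\left(C-\tfrac12u_n^2\right).\tag{3}$$

*Proof.* Take $n$ beyond a sufficiently large deterministic index $n_*$. Then $\|\theta_n\|^2\le2V_n$, and each of $\|w_n\|^2$, $\|w_{n+1}\|^2$ and $(\delta_n-u_n)^2$ is at most $CV_n/\eta_n$. Subtracting $\eta_n$ times (2) from (1) gives
$$\theta_{n+1}-\eta_nw_{n+1}=\theta_n-\eta_nw_n+a_nu_n\psi_n.\tag{4}$$
We expand the squares using (2) and (4). The terms $\pm2a_nu_n\psi_n^T\theta_n$ cancel, leaving
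$$1+\|\theta_{n+1}-\eta_nw_{n+1}\|^2+\eta_n\|w_{n+1}\|^2\le V_n+2a_nu_n(R_n-u_n)-2a_n\eta_nu_n\psi_n^Tw_n+Cb_n^2V_n .$$
For $t\ge0$, the derivative of $t\mapsto\|\theta-tw\|^2+t\|w\|^2$ is at least $-\|\theta\|^2$. So replacing $\eta_n$ by $\eta_{n+1}$ increases the left side by at most $C(\eta_n-\eta_{n+1})V_n$.

Let $M_n=\max_a(\phi(X_n,a)^Tw_n)^2$. Since $|\phi_n'^Tw_n|\le\sqrt{M_{n+1}}+Cb_n|\delta_n-u_n|$, we have
$$\begin{aligned}-2a_n\eta_nu_n\psi_n^Tw_n&\le a_n\eta_nM_{n+1}+Cb_n^2V_n\\&\le a_{n+1}\eta_nM_{n+1}+C(b_n^2+a_n-a_{n+1})V_n.\end{aligned}$$
Put
$$W_n=V_n-a_n\eta_{n-1}M_n,\qquad s_n=b_n^2+(a_n-a_{n+1})+(\eta_n-\eta_{n+1}).$$
Then $\sum s_n<\infty$. Also $W_n/V_n\to1$ uniformly, because $a_nM_n\le Cb_nV_n$. Using $2u(R-u)\le2R^2-\frac32u^2$, we obtain
$$W_{n+1}\le(1+Cs_n)W_n+a_n\left(C-\tfrac32u_n^2+\eta_{n-1}M_n\right).$$

Exploration gives $E[u_n^2\mid\mathcal F_n]\ge qM_n\ge2\eta_{n-1}M_n$. Therefore
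$$W_{n+1}\le(1+Cs_n+\xi_n)W_n+a_n(C-u_n^2),\qquad \xi_n=\frac{a_n(E[u_n^2\mid\mathcal F_n]-u_n^2)}{2W_n}.$$
The $\xi_n$ are martingale differences with $|\xi_n|\le Cb_n$. Hence $\sum\xi_n$ and $\sum\xi_n^2$ converge almost surely, and the product $\Pi_n=\prod_{n_*\le i<n}(1+Cs_i+\xi_i)$ has a limit $\Pi_\infty\in(0,\infty)$. The sequence $U_n=W_n\Pi_\infty/\Pi_n$ satisfies (3), with a larger $C$. ∎

We next identify when the dissipation $u_n^2$ in (3) can be small. For a probability vector $\nu$ on state-action pairs, write $\nu(s)=\sum_a\nu(s,a)$. Let $\mathcal N(\theta)$ consist of the $\nu$ such that

- $\nu(s')=\sum_{s,a}\nu(s,a)P(s'|s,a)$ for all $s'$;
- $\nu(s,a)\ge q\nu(s)$, with equality whenever $a$ does not maximize $Q_\theta(s,\cdot)$.

These are the stationary laws of the ε-greedy policies for $\theta$, with randomized tie-breaking allowed. By (A1), every such $\nu$ is strictly positive. Define
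$$h(\theta,\nu)=\sum_{s,a}\nu(s,a)\phi(s,a)\Big[Q_\theta(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q_\theta(s',a')\Big].$$
Call $\theta\ne0$ a *null direction* if $h(\theta,\nu)=0$ for some $\nu\in\mathcal N(\theta)$.

Divide time into consecutive windows $I_j=[n_j,n_{j+1})$, each as short as possible subject to $\sum_{I_j}b_n\ge1$. Put
$$Z_j=1+\|\theta_{n_j}\|+\|w_{n_j}\|,\qquad D_j=\sum_{n\in I_j}b_nu_n^2 .$$

**Lemma 3.3.** *Almost surely the following holds. Every subsequence along which $Z_j\to\infty$ and $D_j/Z_j^2\to0$ has a further subsequence along which $(\theta_{n_j},w_{n_j})/Z_j\to(\bar\theta,0)$, where $\bar\theta$ is a null direction.*

*Proof.* For all $s,a,s'$, the following series converge almost surely:
$$\sum_n b_n1_{\{X_n=s,A_n=a\}}\big(1_{\{X_{n+1}=s'\}}-P(s'|s,a)\big),$$
$$\sum_n b_n1_{\{X_n=s\}}\big(1_{\{A_n=a\}}-\Pr(A_n=a\mid\mathcal F_n)\big),\qquad \sum_n b_n\big(1_{\{X_{n+1}=s\}}-1_{\{X_n=s\}}\big).$$
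The first two are $L^2$-bounded martingales, and the third converges by Dirichlet's test. Fix a sample path on which all of them converge.

Consider intervals moving to infinity whose total $b_n$-weight tends to a positive finite limit. On these intervals, every limit point of the normalized $b_n$-weighted empirical law of $(X_n,A_n,X_{n+1})$ has the form $\nu(s,a)P(s'|s,a)$ with $\nu\in\mathcal N(0)$. In particular, every pair $(s,a)$ receives positive limiting weight.

For $n\in I_j$, Gronwall's inequality gives
$$\|\theta_n\|+\|w_n\|\le CZ_j,\qquad\|w_{n+1}-w_n\|\le Cb_nZ_j,\qquad\|\theta_n-\theta_{n_j}\|\le C\eta_{n_j}Z_j .$$
Measure time within $I_j$ by $\sum_{n_j\le i<n}b_i$. By the Arzelà–Ascoli theorem, along a further subsequence $\theta_n/Z_j$ converges uniformly to a constant $\bar\theta$, and $w_n/Z_j$ converges uniformly to a continuous path $\bar w$ on $[0,1]$.

Suppose $\bar w\not\equiv0$. By (A2), some $|\phi(s,a)^T\bar w(\cdot)|$ is bounded away from zero on a subinterval. The pair $(s,a)$ has positive limiting weight there, which contradicts $D_j/Z_j^2\to0$. So $\bar w\equiv0$, and hence $\|\bar\theta\|=1$.

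Pass to a subsequence along which the empirical law on $I_j$ converges, with state-action marginal $\nu$. Sum (2) over $I_j$ and divide by $Z_j$. Given the transition, $\psi_n^T\theta_n$ is a Lipschitz, positively homogeneous function of $\theta_n$. The limit is therefore $h(\bar\theta,\nu)=0$.

Finally, suppose $a$ does not maximize $Q_{\bar\theta}(s,\cdot)$. For large $j$ it is not greedy at $s$ anywhere in $I_j$, so it is played there with probability $q$. Thus $\nu\in\mathcal N(\bar\theta)$. ∎

### 3.3 Stability proof

*Proof of Theorem 3.1(i).* Summing (3) gives $\|\theta_n\|^2=O(T_n)$. With $\Theta_n=1+\max_{i\le n}\|\theta_i\|$, it remains to show that
$$\|w_n\|=O(\Theta_n)\quad\text{almost surely.}\tag{5}$$
Once $b_n\|\phi_n\|^2\le1$, equation (2) gives
$$\|w_{n+1}\|^2-\|w_n\|^2\le b_n(\delta_n^2-u_n^2)\le b_n(C\Theta_n^2-u_n^2).\tag{6}$$
By Lemma 3.3, there are path-dependent constants $c,B>0$ such that $D_j\ge cZ_j^2$ whenever $\|w_{n_j}\|\ge B(1+\|\theta_{n_j}\|)$. Otherwise we could find a subsequence as in that lemma with $\|w_{n_j}\|/Z_j\to1$.

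After enlarging $B$, (6) shows that $\|w_{n_{j+1}}\|\le\|w_{n_j}\|$ whenever $\|w_{n_j}\|\ge B\Theta_{n_{j+1}}$. In the remaining case it gives $\|w_{n_{j+1}}\|^2\le(B^2+C)\Theta_{n_{j+1}}^2$. Induction proves (5) at the times $n_j$, and (6) extends it to all $n$. ∎

**Theorem 3.4.** *Under (A1)–(A4), if there is no null direction, then $\sup_n(\|\theta_n\|+\|w_n\|)<\infty$ almost surely.*

*Proof.* By Lemma 3.3, there are path-dependent $c,B>0$ such that $D_j\ge cZ_j^2$ whenever $Z_j\ge B$. With $C$ as in (3), put $\tilde U_j=U_{n_j}+2C\eta_{n_j}$. Summing (3) over $I_j$ and using the monotonicity of $\eta_n$ gives, for large $j$,
$$\tilde U_{j+1}\le\tilde U_j+\eta_{n_{j+1}}\left(2C-\tfrac12D_j\right).$$
Enlarge $B$ so that $cB^2\ge4C$. If $Z_j\ge B$, then $\tilde U_{j+1}\le\tilde U_j$. If $Z_j<B$, then $\tilde U_j$ is bounded independently of $j$, and hence so is $\tilde U_{j+1}$. Thus $\sup_j\tilde U_j<\infty$.

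By (3), $U_n$ is also bounded within the windows. So $\theta_n$ is bounded, and (5) bounds $w_n$. ∎

*Proof of Theorem 3.1(ii).* Let $\theta\neq0$ and $\nu\in\mathcal N(\theta)$. Draw $(X,A)\sim\nu$ and $X'\sim P(\cdot|X,A)$. Put $Q=Q_\theta(X,A)$ and $M=\max_aQ_\theta(X',a)$. Then
$$2\theta^Th(\theta,\nu)=2E[Q(Q-\gamma M)]=E[(Q-\gamma M)^2]+E[Q^2]-\gamma^2E[M^2].$$
The states $X$ and $X'$ have the same law. In each state, the maximizing actions have total probability at least $p$. Hence $E[Q^2]\ge pE[M^2]\ge\gamma^2E[M^2]$.

At a pair maximizing $|Q_\theta|$ we have $|Q-\gamma M|\ge(1-\gamma)\|Q_\theta\|_\infty>0$, and this pair has positive probability. So $\theta^Th(\theta,\nu)>0$, and Theorem 3.4 applies. ∎

*Proof of Theorem 3.1(iii).* We use three facts about semialgebraic sets [2, §2.8 and §9.3]:

- semialgebraic maps and closure do not increase dimension;
- a set whose projection has dimension at most $i$, with fibres of dimension at most $j$, has dimension at most $i+j$;
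- a set of less than full dimension is Lebesgue-null.

Let $N=m|S|$ and let $\Phi\in\mathbb R^{N\times d}$ be the feature matrix. The set $\mathcal N(\theta)$ depends only on $Q=\Phi\theta$, so we may write $\mathcal N(Q)$ for any $Q\in\mathbb R^N$. Define $e(Q,\nu)\in\mathbb R^N$ by
$$e(Q,\nu)(s,a)=\nu(s,a)\Big[Q(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a')\Big].$$
Then $h(\theta,\nu)=\Phi^Te(\Phi\theta,\nu)$. As in the previous proof, $e(Q,\nu)\ne0$ when $Q\ne0$ and $\nu\in\mathcal N(Q)$. Let
$$\Gamma=\{(Q,\nu):Q\ne0,\ \nu\in\mathcal N(Q),\ Q^Te(Q,\nu)=0\}.$$

We claim that $\dim\Gamma\le N-1$. Split $\Gamma$ according to the sets $B_s=\arg\max Q(s,\cdot)$, and put $k=\sum_s(|B_s|-1)$. On one piece, $Q$ lies in the space $\mathcal L$ of vectors constant on each $B_s$, which has dimension $N-k$. The policy has $k$ free parameters and determines $\nu$. For a fixed policy, $Q^Te$ agrees on this piece with a quadratic form on $\mathcal L$. That form equals $1-\gamma$ at the all-ones vector, so its zero set has dimension at most $N-k-1$. The claim follows.

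If $\Phi$ has full rank and a null direction, there are a unit vector $\theta$ and $(Q,\nu)\in\Gamma$ such that $\Phi\theta=Q$ and $\Phi^Te(Q,\nu)=0$. For fixed $(\theta,Q,\nu)$, the solutions $\Phi$ form an affine space of dimension $(N-1)(d-1)$. Such matrices therefore lie in a semialgebraic set of dimension at most
$$(d-1)+(N-1)+(N-1)(d-1)=Nd-1.$$
Its closure is null, and Theorem 3.4 applies outside it. ∎

**Remark 1.** The proof of part (i) uses only that each action has conditional probability at least some $q>0$. It therefore covers arbitrary history-dependent behaviour with this property. The exact form of (A4) enters Theorem 3.4 only through the last step of Lemma 3.3. Thus Theorem 3.4 also holds for a fixed, strictly positive behaviour policy, with $\mathcal N(\theta)$ replaced by its stationary law. Parts (ii) and (iii) also hold for ε-softmax behaviour at a fixed temperature, since in that step the probability of a non-maximizing action still tends to $q$.

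## 4 A counterexample below the threshold

Assume $p<\gamma^2$. This section proves Theorem 3.1(iv).

### 4.1 Construction

Choose $\varrho$ with $\gamma\varrho>1$ and $\zeta:=p\varrho^2<1$. This is the only use of the hypothesis $p<\gamma^2$. The integer $L$ and the constants $f>0$ and $\kappa,r\in(0,1)$ are fixed below.

The process moves cyclically through $\ell=L+8$ positions, and we call one pass an *episode*. A state is *blank* if all its actions have feature zero. Unless stated otherwise, all actions in a state have the same effect and the reward is zero.

| Position | State |
|---|---|
| $0$ | The *switch*. Action 1 has feature $(0,1)$ and the other actions have feature $(0,-1)$. |
| $1$ | One of two blank states, recording whether action 1 was played at the switch. |
| $2$ | A state with feature $(1,0)$ if it was played, and a blank state otherwise. |
| $3$ | Blank. |
| $3+j$, $1\le j\le L$ | *Rung* $j$ if action 1 was played on all earlier rungs, and a blank state otherwise. On rung $j$, action 1 has feature $(f\varrho^j,0)$ and the other actions have feature zero. |
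| $L+4$ | Blank. |
| $L+5$ | Feature $(1,0)$ and reward $1$. |
| $L+6$ | Feature $(0,-\kappa)$ and reward $\gamma r$. |
| $L+7$ | Blank. |

Assumptions (A1) and (A2) hold. The quantity
$$\Lambda_L=(\gamma\varrho-1)\sum_{j=1}^{L-1}\zeta^j-\zeta^L$$
has a positive limit as $L\to\infty$. For large $L$, set $f^2=(1+\frac{p+q}2)/\Lambda_L$. Then $f\le f_*$ for a constant $f_*$ independent of $L$. Define
$$\alpha_+=1+p-f^2\Lambda_L=\frac{1-\varepsilon}2,\qquad\alpha_-=1+q-f^2\Lambda_L=-\frac{1-\varepsilon}2,$$
$$\alpha=\frac{1-\varepsilon}4,\qquad K=3+\frac{(1+\varrho)f_*^2}{1-\zeta},\qquad g=\gamma\kappa,\qquad\vartheta=f^2\zeta^L.$$
The constants $\alpha$ and $K$ do not depend on $L,\kappa,r$. We can therefore fix $\kappa$ and $r$ small and $L$ large so that
$$2Kg^2<\frac\alpha2,\qquad\frac{6\vartheta}\alpha+\sqrt{\Big(1+\frac{6K}\alpha\Big)r}<\frac1{4K}.\tag{7}$$
None of these choices involves the step-sizes.

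### 4.2 The recursion over episodes

From now on, a subscript $k$ denotes the value at the start of episode $k$. This applies also to $a_k,b_k,\eta_k$ and $\mathcal F_k$. Write $\theta=(x,gy)$, let $v$ be the first coordinate of $w$, and put $\tilde x=x-\eta v$. Let $\sigma_k=+1$ if the designated greedy action at the switch is action 1, and $\sigma_k=-1$ otherwise. Thus $\sigma_ky_k=|y_k|$.

Summing over episodes, put
$$t_k=\sum_{i\le k}a_i,\qquad s_k=b_k^2+(a_k-a_{k+1})+(\eta_k-\eta_{k+1}).$$
Then $\sum s_k<\infty$. By monotonicity, $T_n=\ell t_k+O(1)$ for steps $n$ in episode $k$. Theorem 3.1(i) shows that $x_k,y_k,v_k=O(\sqrt{t_k})$. Here and below, the constants in $O(\cdot)$ may depend on the sample path.

Every pair with a nonzero second feature has first feature zero and is followed by a blank state. Hence the second coordinate of $w$ never affects $(x,y,v)$. During episode $k$, whatever actions are played, $x$ and $y$ move by at most
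$$\tau_k:=Ca_k(1+|x_k|+|y_k|+|v_k|),$$
and $v$ moves by at most $\tau_k/\eta_k$. The bound $\tau_k$ is $\mathcal F_k$-measurable. It tends to zero, because $a_kt_k\to0$ by Kronecker's lemma.

Let $\hat\lambda_k$ and $\hat c_k$ be the sums over episode $k$ of $\phi_n(1)\psi_n(1)$ and $\phi_n(1)^2$, respectively, where $(1)$ denotes the first coordinate. Both are bounded, and $\hat c_k\ge1$. Write $\Delta$ for the increment over one episode. Summing (4), (2) and (1) gives
$$\Delta\tilde x_k=a_k\hat\lambda_kv_k+O(s_k\sqrt{t_k}),\tag{8}$$
$$\eta_k\Delta v_k=a_k(1-\hat\lambda_kx_k-\hat c_kv_k-g^2y_k)+O(s_k\sqrt{t_k}),\tag{9}$$
$$\Delta y_k=d_k+O(s_k\sqrt{t_k}),\qquad d_k:=a_k\big(v_k-r-(1+\kappa^2)y_k\big).\tag{10}$$
In (10), positions $0$, $L+5$ and $L+6$ contribute $-y$, $v$ and $-r-\kappa^2y$, respectively. The contribution $v$ is the gradient correction.

Let $\lambda_k=E[\hat\lambda_k\mid\mathcal F_k]$ and $c_k=E[\hat c_k\mid\mathcal F_k]$.

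**Lemma 4.1.** *We have $1\le c_k\le K$ and $|\lambda_k|\le K$. Moreover:*

*(a) $\lambda_k=\alpha_{\sigma_k}$ if $x_k>\tau_k$;*

*(b) $\lambda_k\ge0$ if $x_k<-\tau_k$;*

*(c) $\lambda_k\ge\alpha_{\sigma_k}-\vartheta$ in all cases.*

*Proof.* Position $L+5$ contributes $1$ to $\lambda_k$. Position 2 contributes $p$ or $q$, according to $\sigma_k$. Action 1 is played on rung $j$ with conditional probability at most $p^j$, which gives the bounds involving $K$.

In case (a), $x$ stays positive throughout the episode, so that probability equals $p^j$. Playing action 1 on rung $j$ then adds $f^2\varrho^{2j}(1-\gamma\varrho)$ to $\hat\lambda_k$ if $j<L$, and $f^2\varrho^{2L}$ if $j=L$. The expected total from the rungs is $-f^2\Lambda_L$.

In case (b), the greedy feature on every rung is zero, so all contributions are nonnegative.

In all cases, playing action 1 on rung $j<L$ adds at least the negative number $f^2\varrho^{2j}(1-\gamma\varrho)$, and rung $L$ adds at least zero. This gives (c). ∎

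The following heuristic explains the construction. For large $x$, positive $y$ makes $\lambda>0$, which lowers $v$ and then $y$. Negative $y$ has the opposite effect. This feedback holds $y$ near $0$, and hence $v$ near $r$. Equation (9) then forces $\lambda x$ to average about $1$, and (8) suggests that $x^2$ grows like $2rt_k$. The proof below obtains such growth from time averages, without assuming that a sliding motion exists.

### 4.3 Divergence proof

For a sequence $F_k$, let $\langle F\rangle=t_k^{-1}\sum_{i\le k}a_iF_i$. All limits are almost sure limits as $k\to\infty$. We write $z^\pm=\max(\pm z,0)$ and use two facts repeatedly.

- By Kronecker's lemma, $\sum_{i\le k}s_it_i=o(t_k)$. The errors in (8)–(10) are thus negligible, even after multiplication by a factor $O(\sqrt{t_k})$.
- If $F_k$ is adapted and $F_k=O(t_k)$, then $\langle F(\hat\lambda-\lambda)\rangle\to0$, and likewise for $\hat c-c$. Indeed, the martingale $\sum a_kF_k(\hat\lambda_k-\lambda_k)/t_k$ has almost surely summable conditional variances. It therefore converges, and Kronecker's lemma applies.

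**Step 1: second moments.** By (8)–(10),
$$\Delta(\tilde x^2+\eta v^2+g^2y^2)_k=2a_k\big[v-(\hat c+\eta\hat\lambda)v^2-g^2ry-g^2(1+\kappa^2)y^2\big]_k+O(s_kt_k).$$
The quantity being differenced is nonnegative, so the average of the bracket has nonnegative lower limit. Since $\hat c_k\ge1$ and $\eta_k\hat\lambda_k\to0$, the average $\langle v^2+y^2\rangle$ is bounded, and
$$\langle v^2\rangle\le\langle v+|y|\rangle+o(1).$$
Summing (10) gives $\langle v\rangle=r+(1+\kappa^2)\langle y\rangle+o(1)$. Put $\mu=\limsup\langle|y|\rangle<\infty$ and $\omega=\sqrt{r+3\mu}$. Then
$$\limsup\langle v^2\rangle\le\omega^2,\qquad\limsup\langle|v|\rangle\le\omega.\tag{11}$$

**Step 2: negative values of $v$ when $x$ is small or negative.** Put $\beta=1/(4K)$. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,\beta]$ and to $0$ on $[2\beta,\infty)$. Define
$$H_k=\eta_k\chi(x_k)\int_{v_k}^\infty\chi(u)\,du=O(\sqrt{t_k}).$$
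For large $k$, the value $\chi(x)$ can change during episode $k$ only if $|x_k|\le1$. This change contributes $O(a_k\eta_k(1+v_k^2+y_k^2))$ to $\Delta H_k$, which is negligible by Step 1. The second-order term in $\Delta v_k$ and the change in $\eta_k$ contribute $O(s_kt_k)$. Summing $\Delta H_k$ and using (9), we get
$$\big\langle\chi(x)\chi(v)(1-\lambda x-cv-g^2y)\big\rangle\to0 .$$
Where $\chi(x)\chi(v)\neq0$ and $k$ is large, Lemma 4.1 gives $\lambda x\le\frac12$ and $cv\le\frac12-v^-$. Therefore
$$\limsup\big\langle1_{\{x\le\beta\}}v^-\big\rangle\le g^2\mu.\tag{12}$$

**Step 3: a coordinate that absorbs the switching.** Define
$$z_k=\tilde x_k-\alpha_{\sigma_k}y_k-(\alpha_+-\alpha_-)(\sigma_kd_k)^- .$$
Then $z_k\le\tilde x_k$ and $z_k=O(\sqrt{t_k})$. We claim that
$$\Delta z_k\ge a_k\big[(\hat\lambda_k-\alpha_{\sigma_k})v_k+\alpha_{\sigma_k}r+\alpha|y_k|\big]-O(s_k\sqrt{t_k}).\tag{13}$$
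Since $\alpha_{\sigma_k}y_k\ge\alpha|y_k|$, equations (8) and (10) reduce the claim to
$$(\alpha_{\sigma_{k+1}}-\alpha_{\sigma_k})y_{k+1}\le(\alpha_+-\alpha_-)\big[(\sigma_kd_k)^--(\sigma_{k+1}d_{k+1})^-\big]+O(s_k\sqrt{t_k}).$$
Both $d_k$ and $d_{k+1}$ equal $\Delta y_k+O(s_k\sqrt{t_k})$, so we may replace each of them by $\Delta y_k$.

If $\sigma_{k+1}=\sigma_k$, the left side and the bracket both vanish. Otherwise $\sigma_ky_k\ge0\ge\sigma_ky_{k+1}$. The left side is then $(\alpha_+-\alpha_-)|y_{k+1}|$, and the bracket equals $|\Delta y_k|\ge|y_{k+1}|$. This proves (13).

**Step 4: $y$ and $v$ are small on average.** For large $k$, Lemma 4.1 gives
$$(\lambda_k-\alpha_{\sigma_k})v_k\ge-\vartheta|v_k|-2K1_{\{x_k\le\beta\}}v_k^- .$$
Sum (13), divide by $t_k$, and apply (11) and (12). The result is
$$\alpha\mu\le Kr+\vartheta\omega+2Kg^2\mu .$$
The first inequality in (7) now gives $\omega^2\le(1+6K/\alpha)r+6\vartheta\omega/\alpha$. The second then yields
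$$\omega<\frac1{4K},\qquad\mu\le\frac{\omega^2}3<\frac1{48K^2}.\tag{14}$$

**Step 5: growth.** By convexity, $\frac12\Delta\big((z^+)^2\big)_k\ge z_k^+\Delta z_k$. Multiply (13) by $z_k^+$, discard the nonnegative term $\alpha z_k^+|y_k|$, and sum. This gives
$$\frac{(z_{k+1}^+)^2}{2t_k}\ge\langle z^+(\lambda-\alpha_\sigma)v\rangle+r\langle\alpha_\sigma z^+\rangle-o(1).\tag{15}$$
The first average tends to zero. Its summand vanishes unless $x_k\le\tau_k$, in which case $z_k^+\le\tau_k+\eta_k|v_k|$, and (11) applies.

For the second average, the definition of $z_k$ gives
$$|z_k^+-x_k^+|\le\eta_k|v_k|+K|y_k|+2K|d_k|,\qquad d_k\to0 .$$
Lemma 4.1(a) and (b) give $\alpha_{\sigma_k}x_k^+\ge\lambda_kx_k-2K\tau_k$. Also $\eta_k\Delta v_k=\Delta(\eta v)_k+O(s_k\sqrt{t_k})$, so summing (9) gives
$$\langle\lambda x\rangle=\langle1-cv-g^2y\rangle+o(1).$$
Combining these estimates with (11) and (14), we obtain
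$$\liminf\langle\alpha_\sigma z^+\rangle\ge1-K\omega-(K^2+1)\mu>\tfrac12 .$$

By (15), $\liminf z_k/\sqrt{t_k}\ge\sqrt r$. Now $x_k\ge z_k+\eta_kv_k=z_k+o(\sqrt{t_k})$, and $x$ moves by $o(1)$ within an episode. Returning to the original time index,
$$\liminf_{n\to\infty}\frac{\theta_n(1)}{\sqrt{T_n}}\ge\sqrt{r/\ell}>0\quad\text{almost surely.}$$
This proves Theorem 3.1(iv). ∎

**Remark 2.** Once $x>0$, the agent uses one of two behaviour policies, indexed by $\sigma=\pm1$. If either is frozen, then
$$h(\theta,\nu)=\ell^{-1}\big(\lambda x+g^2y,\ (1+\kappa^2)gy\big),$$
with $\lambda=\alpha_\sigma$ for $x>0$ and $\lambda>0$ for $x<0$. This vector vanishes only at $\theta=0$. By Remark 1, each frozen policy gives bounded iterates, so the divergence comes from adapting the behaviour.

**Remark 3.** The proof does not use the equality $\alpha_+=-\alpha_-$. It needs only $\alpha<\pm\alpha_\pm<K$, Lemma 4.1 and the strict inequalities (7). The same MDP and features therefore give divergence for an open set of pairs $(\gamma,\varepsilon)$. This is consistent with part (iii), because the features have a fixed pattern of zeros and such matrices form a null set.

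## 5 Conclusion

Gradient correction does not by itself guarantee stable on-line control. With ε-greedy behaviour, Greedy-GQ is stable on every problem exactly when $p\ge\gamma^2$. Below this threshold it is stable for almost all features, but it can diverge for sparse ones. The worst-case growth has exact order $\sqrt{T_n}$.

Our positive results establish boundedness and do not assert convergence to a point. Describing the limit sets in the stable regime remains open, as do the cases of eligibility traces and of exploration rates that decay to zero.

## References

[1] L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38, 2000.

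[4] A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617.

[5] G. J. Gordon. Reinforcement learning with function approximation converges to a region. *NIPS*, 2000.

[6] P. Karmakar and S. Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Math. Oper. Res.* 43, 2018.

[7] P. Karmakar, R. Maity and S. Bhatnagar. On a convergent off-policy temporal difference learning algorithm in on-line learning environment. arXiv:1605.06076.

[8] J. Z. Kolter. The fixed points of off-policy TD. *NIPS*, 2011.

[9] C. Lakshminarayanan and S. Bhatnagar. A stability criterion for two timescale stochastic approximation schemes. *Automatica* 79, 2017.

[10] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. *UAI*, 2015.

[11] X. Liu, Z. Xie and S. Zhang. Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set. *ICML*, 2025.

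[12] H. R. Maei, Cs. Szepesvári, S. Bhatnagar and R. S. Sutton. Toward off-policy learning control with function approximation. *ICML*, 2010.

[13] V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

[14] P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning (extended version). arXiv:2602.06146.

[15] F. S. Melo, S. P. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

[16] S. Meyn. The projected Bellman equation in reinforcement learning. *IEEE Trans. Automat. Control* 69, 2024.

[17] R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, Cs. Szepesvári and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

[18] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning* 22, 1996.

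[19] Y. Wang and S. Zou. Finite-sample analysis of Greedy-GQ with linear function approximation under Markovian noise. *UAI*, 2020.

[20] T. Xu and Y. Liang. Sample complexity bounds for two timescale value-based reinforcement learning algorithms. arXiv:2011.05053.
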